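# The Smoother, the Harder: Comparison of Deconvolution Experiments

Claude

*Autonomous unpublished manuscript*

Rates of convergence suggest that a smoother measurement error makes deconvolution harder. We ask whether this holds for all statistical problems at once: how many observations with one error are needed to reproduce, in total variation, $n$ observations with another? The contaminated variable is bounded and has an arbitrary unknown law. The error to be reproduced is assumed regular: it has a positive density with analytic tails, and its characteristic function decays with some power greater than 1.

A constant multiple of $n$ observations suffices if the available error is ordinary smooth and no smoother than the one reproduced. The best constant is found when both errors are regular. In the other direction, among regular errors, reproducing order $\gamma$ from order $\beta>\gamma$ is possible exactly when the sample size is of larger order than $n^{(2\beta-1)/(2\gamma-1)}$. From a supersmooth error the cost is exponential in a power of $n$, and that threshold is also determined. Comparison by smoothness fails at every ordinary order at most 1, and it fails between Cauchy and normal errors.

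## 1. Introduction

Let $X$ have an unknown law $P$ on a known interval $J=[-A,A]$. We observe independent copies of

$$Y=X+\varepsilon, \tag{1.1}$$

where $\varepsilon$ is independent of $X$ and has a known law $F$ with characteristic function $\phi_F$. Following Fan (1991), and excluding zeros of $\phi_F$, we call $F$ *ordinary smooth of order* $\beta>0$ if

$$c(1+|t|)^{-\beta}\le|\phi_F(t)|\le C(1+|t|)^{-\beta}\quad\text{for all }t,$$

and *supersmooth of order* $r>0$ if

$$c\exp(-C|t|^r)\le|\phi_F(t)|\le C\exp(-c|t|^r)\quad\text{for all }t.$$

Extending Carroll and Hall (1988), Fan found the optimal pointwise rates $n^{-k/(2k+2\beta+1)}$ and $(\log n)^{-k/r}$ for a density of smoothness $k$. He concluded that the smoothness of the error governs the difficulty of deconvolution.

This conclusion has since been examined one loss and one class at a time. Examples are Butucea and Tsybakov (2008), Dattner, Goldenshluger and Juditsky (2011), Lounici and Nickl (2011), Belomestny and Goldenshluger (2021) and Scricciolo (2026). Such results leave open whether the data themselves are ordered by the smoothness of the error. They do not exclude a test, a functional or a class of laws for which the smoother error gives a better rate.

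Le Cam's (1964) deficiency makes the question precise. Let $\mathcal P$ be the set of **all** probability laws on $J$, let $G$ be a second error law, and let $N=N_n$. Put

$$\mathcal D_n=\inf_{\mathcal K}\ \sup_{P\in\mathcal P}\ \mathrm{TV}\bigl(\mathcal K(P*F)^{\otimes N},\,(P*G)^{\otimes n}\bigr), \tag{1.2}$$

where the infimum is over Markov kernels. If $\mathcal D_n\to0$, every procedure based on $n$ observations with error $G$ can be imitated from $N$ observations with error $F$. For losses in $[0,1]$, the risks then differ by $o(1)$, uniformly in $P$ and in the loss. We call $F$ the *source* and $G$ the *target*.

Our main results concern the regular errors defined in Section 2. For ordinary smooth regular errors of orders $\beta$ (source) and $\gamma$ (target), both of which then exceed 1, they are as follows.

- If $\beta\le\gamma$, then $\mathcal D_n\to0$ with $N$ proportional to $n$. The best proportion is a ratio of $\chi^2$-distances.
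- If $\beta>\gamma$, then $\mathcal D_n\to0$ if and only if $N/n^{(2\beta-1)/(2\gamma-1)}\to\infty$.

Thus two such errors are interchangeable, up to a constant factor in the sample size, exactly when their orders agree. The threshold 1 is sharp. For a supersmooth source and an ordinary smooth target, the polynomial cost becomes exponential in a power of $n$.

We know of no earlier determination of these sample sizes. For one observation and an unrestricted shift, exact comparison in the sense of Blackwell (1953) requires $F$ to be a convolution factor of $G$ [see Torgersen (1991)]. This fails for a double exponential source and a normal target.

The closest work is that of Lou, Bresler and Pananjady (2024), who convert single observations approximately, including for that pair. Their error bound for a normal target is small when its variance is large. Applied to each of $n$ observations, it requires the variance to grow with $n$, whereas both error laws are fixed here. Mu, Pomatto, Strack and Tamuz (2021) compare large samples from experiments with two states. Makur and Polyanskiy (2018) show that domination of $\chi^2$-distances characterizes the "less noisy" order of finite channels.

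Section 2 gives sufficient sample sizes. Section 3 gives the matching lower bounds and the counterexamples. Section 4 contains some remarks, and all proofs are in Section 5.

## 2. Conversion of samples

An error law $F$ is called *regular* if the following conditions hold.

**(R1)** $F$ has a continuous, everywhere positive density $a$.

**(R2)** $\phi_F(t)=O(|t|^{-\beta})$ for some $\beta>1$.

**(R3)** For some $y_0,\theta>0$ and $\tau\ge0$, the function $\log a$ extends holomorphically to the two sectors $\{|\Re z|>y_0,\ |\Im z|<\theta|\Re z|\}$, and $|(\log a)'(z)|\le C|z|^{\tau-1}$ there. Moreover, $a(y)\le C\exp(-c|y|^\tau)$ if $\tau>0$, and $a(y)\le C|y|^{-1-c}$ if $\tau=0$.

Normal laws and their finite mixtures are regular, as are the Cauchy, Student and logistic laws. Let $L_\beta$ be the law with characteristic function $(1+t^2)^{-\beta/2}$, so that $L_2$ is the double exponential law. Its density is a multiple of $|y|^{(\beta-1)/2}K_{(\beta-1)/2}(|y|)$, with $K$ the modified Bessel function. It is regular for $\beta>1$.

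For a signed measure $h$, define

$$\chi_F^2(h;P)=\int\Bigl(\frac{d(h*F)}{d(P*F)}\Bigr)^2d(P*F),$$

with value $\infty$ in the absence of absolute continuity. For regular $G$, put

$$\kappa(F,G)=\inf_{P\ne Q\in\mathcal P}\frac{\chi_F^2(Q-P;P)}{\chi_G^2(Q-P;P)}. \tag{2.1}$$

The denominator is finite by Lemma 5.2 below. It is positive because a law on $J$ is determined by its characteristic function near the origin.

The main conversion has three steps. The source observations are counted in small cells, and the counts are turned into normal variables. A linear map, followed by independent noise, produces the normal variables belonging to the target. These are turned back into counts and then into observations.

**THEOREM 1.** *Let $G$ be regular. Suppose that either*

*(a) $F$ is ordinary smooth of order $\beta>0$ and $\phi_G(t)=O(|t|^{-\beta})$, or*

*(b) $F$ is supersmooth of order $r<1$ and $G$ is supersmooth of a higher order.*

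*Then there is a constant $C=C(F,G,A)$ such that $\mathcal D_n\to0$ whenever $N\ge Cn$.*

Here no positivity, moment or tail condition is placed on $F$. If $F$ is also regular, the constant can be identified.

**THEOREM 2.** *If $F$ and $G$ are regular and $\limsup n/N<\kappa(F,G)$, then $\mathcal D_n\to0$.*

We turn to sources that are smoother than the target. For $\gamma>1$, write

$$U_n=n^{1/(2\gamma-1)}.$$

**THEOREM 3.** *Let $G$ be regular with $\phi_G(t)=O(|t|^{-\gamma})$, $\gamma>1$. Then $\mathcal D_n\to0$ in each of the following cases:*

*(a) $F$ is ordinary smooth of order $\beta>\gamma$, and $N/U_n^{2\beta-1}\to\infty$;*

*(b) $F$ is supersmooth of order $r\le1$, and $(\log N)/U_n^r\to\infty$;*

*(c) $F$ is arbitrary, and $(\log N)/(U_n\log U_n)\to\infty$.*

**EXAMPLE.** Suppose that $n$ observations with double exponential error are to be reproduced. The theorems of this section and the next give the following table, where $\gg$ means that the ratio tends to infinity.

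| Source error | Sample size | Status |
|---|---|---|
| Gamma$(\beta)$ or $L_\beta$, $\beta\le2$ | $N\ge Cn$ | Sufficient, and of optimal order |
| $L_\beta$, $\beta>2$ | $N\gg n^{(2\beta-1)/3}$ | Necessary and sufficient |
| Cauchy | $\log N\gg n^{1/3}$ | Necessary and sufficient |
| $N(0,1)$ or $0.7N(1,1)+0.3N(-1,1)$ | $\log N\gg n^{1/3}\log n$ | Necessary and sufficient |

Conversely, $Cn$ observations with double exponential error reproduce $n$ observations with any error in the last three rows.

## 3. Lower bounds

The exponents have a heuristic explanation. Let $P$ and $Q$ be concentrated on an interval of length $1/U$, and let their first several moments agree. Their difference then lives at frequencies of order $U$. A regular error of order $\gamma$ leaves a $\chi^2$-distance of order $U^{1-2\gamma}$ between them, so $n$ observations resolve frequencies up to $U_n$. A source of order $\beta$ needs $U_n^{2\beta-1}$ observations to reach the same frequencies.

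**THEOREM 4.** *Let $F$ be arbitrary and $G$ regular. Then $\kappa(F,G)<\infty$, and $\mathcal D_n\to0$ implies $\limsup n/N\le\kappa(F,G)$.*

Put $\Lambda_r(U)=U^r$ for $r\le1$, and $\Lambda_r(U)=U\log U$ for $r>1$.

**THEOREM 5.** *Let $G$ be regular and ordinary smooth of order $\gamma>1$, and suppose that $\mathcal D_n\to0$.*

*(a) If $F$ is regular and $\phi_F(t)=O(|t|^{-\beta})$ with $\beta>\gamma$, then $N/U_n^{2\beta-1}\to\infty$.*

*(b) If $F$ is supersmooth of order $r$ and has a finite absolute moment of some positive order, then $(\log N)/\Lambda_r(U_n)\to\infty$.*

Every regular law has the moment required in (b). The last theorem shows where comparison by smoothness ceases to be valid.

**THEOREM 6.** *In each of the following cases, $\mathcal D_n$ does not tend to zero.*

*(a) $F=L_\beta$ and $G=\frac12\,\mathrm{Gamma}(\gamma)+\frac12L_2$, with $0<\beta\le\gamma\le1$. Here $N=o(n^{2+\beta-2\gamma})$ if $\beta<1$, and $N=o(n\log n)$ if $\beta=\gamma=1$.*

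*(b) $F$ is standard Cauchy, $G$ is standard normal, and $N=O(n)$.*

*(c) $F=L_2$, $G=\mathrm{Gamma}(\gamma)$ with $2<\gamma<3$, and $N=o(n^{3/\gamma})$.*

In (a), the errors are ordinary smooth of orders $\beta$ and $\gamma$, have positive densities, and satisfy (R3). Taking $\beta=\gamma$ shows that equality of orders does not give linear conversion at any order at most 1. If $2\gamma-1<\beta<\gamma<1$, even a strictly rougher source needs polynomially more observations than the target. Part (b) shows that Theorem 1(b) fails at $r=1$. Part (c) shows that Theorem 1(a) can fail when the target density vanishes on a half-line.

## 4. Discussion

**REMARK 1.** Under Theorem 1, any upper bound in probability for the error $G$ transfers to $F$, and any lower bound for $F$ transfers to $G$, with a constant change in the sample size. This holds for every subclass of $\mathcal P$, including smoothness classes, shape constraints and finite mixtures. In particular, a polynomial minimax rate in probability proved for the double exponential error holds for every regular error of order 2.

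**REMARK 2.** The cost of conversion cannot be read from the density estimation rates. Equating those rates gives the exponent $(2k+2\beta+1)/(2k+2\gamma+1)$. For $\beta>\gamma$ and $k\ge0$, this is less than $(2\beta-1)/(2\gamma-1)$. The true cost corresponds formally to $k=-1$, the smoothness of a point mass.

**REMARK 3.** Fan (1991, Remark 3) doubted that a pair of laws always captures the difficulty of a deconvolution problem. All lower bounds above use pairs. Wherever they match the upper bounds, pairs therefore determine the comparison of the entire experiments.

**REMARK 4.** Localization by a pilot estimate, Poissonization and normal approximation of cell counts come from the theory of asymptotic equivalence [Nussbaum (1996), Carter (2002), Brown, Carter, Low and Zhang (2004)]. The linear step is the comparison of normal experiments in Hansen and Torgersen (1974). Nussbaum's theorem requires Hölder smoothness above $1/2$, which our densities need not have when the order is at most $3/2$. We reach the threshold 1 by giving up a small fraction of the sample in Lemma 5.3. Its proof takes the positive part of an exact signed kernel, as do Lou, Bresler and Pananjady (2024).

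Extrapolation from frequencies near zero was used by Meister (2007). The duality between matching moments and polynomial approximation follows Lepski, Nemirovski and Spokoiny (1999).

**REMARK 5.** Some restriction on the range of $X$ is needed. For $F=L_2$ and $G=N(0,1)$, point masses at $0$ and $A$ give $\kappa\le e^A/(e^{A^2}-1)$, which tends to zero as $A\to\infty$. We have not determined the exact costs in the cases of Theorem 6, and we make no claim about the computational cost of the conversions.

## 5. Proofs

Constants $c,C$ may change from line to line. They do not depend on $n$, $P$, $h$ or the block index $j$ introduced below. Write $\hat h(t)=\int e^{itx}h(dx)$ and $\mu_k(h)=\int x^kh(dx)$. Let $\|h\|$ be the total variation norm and $\delta_x$ the unit mass at $x$. The densities of $F$ and $G$, when they exist, are $a$ and $b$.

A *weight* is a function $\omega(t)=(1+t^2)^{-\beta/2}$ with $\beta>1$, or $\omega(t)=\exp(-|t|^r)$ with $0<r<1$. Put $|h|_\omega^2=\int|\hat h|^2\omega^2$, and write $|h|_\beta$ for weights of the first kind. Each weight satisfies, for some $r<1$,

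$$\omega(t)\le C\omega(t')\exp(C|t-t'|^r). \tag{5.1}$$

Fix $r'\in(r,1)$ and a cutoff $\xi$ that equals 1 on $[-A-1,A+1]$, vanishes outside $[-A-2,A+2]$, and satisfies $|\xi^{(i)}|\le C^{i+1}(i!)^{1/r'}$. By the Leibniz rule and Cauchy's estimates, the functions $\xi(x)(x/(A+3))^k$ obey bounds of the same form, uniformly in $k\ge0$. Their Fourier transforms are therefore bounded by $C\exp(-c|t|^{r'})$. Parseval's identity and (5.1) give

$$|\mu_k(h)|\le C(A+3)^k|h|_\omega\qquad\text{for }h\text{ supported in }[-A-1,A+1]. \tag{5.2}$$

For $1/2<s<1$ and a function $g$ on $[0,1]$, let

$$\|g\|_{(s)}^2=\int g^2+\iint\frac{|g(x)-g(y)|^2}{|x-y|^{1+2s}}\,dx\,dy .$$

We use the following standard inequalities. Here $g_D$ is obtained by averaging $g$ over $D$ equal cells, $p$ is positive, $s<s'<1$, and $\vartheta=\vartheta(s,s')>0$:

$$\begin{gathered}
\|g\|_\infty\le C\|g\|_{(s)},\qquad \|g-g_D\|_2\le D^{-s}\|g\|_{(s)},\\
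\|g/p\|_{(s)}\le C\,\frac{\|g\|_{(s)}\|p\|_{(s)}}{(\inf p)^2},\qquad
\|g\|_{(s)}\le C\|g\|_1^{\vartheta}\|g\|_{(s')}^{1-\vartheta}.
\end{gathered}\tag{5.3}$$

Consider probability densities $\{p_P:P\in\mathcal P\}$ on a finite or countable disjoint union of copies of $[0,1]$, called *blocks*. Let $p_{P,j}$ be the restriction to block $j$. The family is *admissible* if there are $m_j\in(0,1]$, $s\in(1/2,1)$ and $\alpha>0$ such that, for every $\zeta>0$,

$$\sum_jm_j^\zeta\le C_\zeta,\qquad \inf p_{P,j}\ge m_j^{1+\zeta}/C_\zeta,\qquad\|p_{P,j}\|_{(s)}\le C_\zeta m_j^{1-\zeta}, \tag{5.4}$$

$$\|p_{P,j}-p_{Q,j}\|_{(s)}\le C_\zeta m_j^{1-\zeta}\|p_P-p_Q\|_1^\alpha. \tag{5.5}$$

Five lemmas are needed for Theorems 1 to 3.

**LEMMA 5.1.** *Fix $t_0>0$. Let $h$ be supported in $J$, with $\|h\|\le2$ and $|\hat h|\le\Delta$ on $[-t_0,t_0]$. Put $L=\log(1/\Delta)$ and $K=\lfloor L/(4\log L)\rfloor$. If $\Delta$ is small enough, then $|\mu_k(h)|\le\Delta^{1/3}$ for all $k\le K$.*

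**PROOF.** On $[-t_0,t_0]$, the Taylor polynomial of $\hat h$ of degree $4K$ has error at most $2(At_0)^{4K+1}/(4K+1)!=\Delta^{1-o(1)}$. The polynomial is thus bounded there by $\Delta^{1-o(1)}$. Applying Markov's inequality for polynomials $k\le K$ times gives

$$|\mu_k(h)|\le(16K^2/t_0)^k\Delta^{1-o(1)}\le\Delta^{1/2-o(1)}.\qquad\square$$

**LEMMA 5.2.** *Let $F$ be regular, and let $\omega$ be a weight with $|\phi_F|\le C\omega$.*

*(i) The family $\{P*a\}$ is admissible, after the line is cut into suitable intervals and each is rescaled to $[0,1]$.*

*(ii) $\chi_F^2(h;P)\le C|h|_\omega^2$ for all $P\in\mathcal P$ and all $h$ supported in $[-A-1,A+1]$.*

*(iii) Let $P_n,Q_n\in\mathcal P$ satisfy $|Q_n-P_n|_\omega^2=O(1/n)$, and put $u_n=(Q_n*a)/(P_n*a)-1$. Then $n\int|u_n|^3\,d(P_n*F)\to0$.*

**PROOF.** Take a central block $[-R,R]$ with $m_0=1$. Cut each remaining half-line into consecutive intervals. The interval with inner endpoint $y_j$ has length $\rho_j=|y_j|^{1/2}$ if $\tau>0$, and $\rho_j=\theta'|y_j|$ if $\tau=0$. Put $m_j=\rho_ja(y_j)$. For small $\theta'$ and large $R$, we have $m_j\le1$ and $\rho_j\ge2(A+3)$, and the discs $|z-y_j|\le2\rho_j$ lie in the sectors of (R3).

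By (R3), $\log(1/m_j)$ is of exact order $|y_j|^\tau$ if $\tau>0$, and of exact order $\log|y_j|$ if $\tau=0$. Hence $\sum m_j^\zeta<\infty$ for every $\zeta>0$, and $\rho_j\ge c(\log(1/m_j))^{c}$. The oscillation of $\log a$ on the $j$th disc is $O(|y_j|^{\tau-1}\rho_j)=o(\log(1/m_j))$. On that disc, therefore,

$$m_j^{1+\zeta}/C_\zeta\le\rho_j|a(z)|\le C_\zeta m_j^{1-\zeta}.$$

With Cauchy's estimate for the derivative, this proves (5.4) on the outer blocks for every index below 1. On the central block, (5.4) follows from (R1) and (R2) for some index $s'\in(1/2,1)$. Expanding $x\mapsto a(y-x)$ in a power series also gives, for $y$ in an outer block,

$$\rho_j|(h*a)(y)|\le C_\zeta m_j^{1-\zeta}\sum_{k\ge0}\rho_j^{-k}|\mu_k(h)|. \tag{5.6}$$

To prove (5.5), fix $s\in(1/2,s')$, and let $h=P-Q$ and $\Delta=2\|h*a\|_1$. By the last inequality in (5.3), it suffices to bound the $L_1$-norm of $h*a$ on block $j$ by $C_\zeta m_j^{1-\zeta}\Delta^c$, with $c>0$ independent of $\zeta$. We may assume that $\Delta$ is small.

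If $m_j\ge\Delta^{1/2}$, that norm is at most $\Delta\le m_j\Delta^{1/2}$. Otherwise $\rho_j\ge cL^c$, where $L=\log(1/\Delta)$. Since $|\phi_F|\ge1/2$ near zero, Lemma 5.1 applies to $h$. The sum in (5.6) is then at most $2\Delta^{1/3}+4(A/\rho_j)^K\le\Delta^c$. This proves (i).

The central block contributes at most $C\|h*a\|_2^2\le C|h|_\omega^2$ to $\chi_F^2(h;P)$. On an outer block, (5.2), (5.4) and (5.6) give

$$|h*a|/(P*a)\le C_\zeta m_j^{-2\zeta}|h|_\omega .$$

Squaring and summing against the block masses proves (ii).

The same bound shows that the outer blocks contribute $O(n^{-1/2})$ in (iii). For $h=Q_n-P_n$ and every $V>0$,

$$\|h*a\|_\infty\le CV^{1/2}|h|_\omega+C\int_{|t|>V}|\phi_F|.$$

Thus $u_n\to0$ uniformly on the central block, and (iii) follows from (ii). $\square$

**LEMMA 5.3.** *Fix $0<\eta<1/2$. For every $\lambda_0>0$, there are Markov kernels, not depending on $\lambda$, which convert*

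*(a) $\mathrm{Poisson}(\lambda)$ into $N(\lambda,(1+\eta)\lambda_0)$, and*

*(b) $N(\lambda,(1-\eta)\lambda_0)$ into $\mathrm{Poisson}(\lambda)$,*

*with total variation error at most $Ce^{-c\lambda_0}$ whenever $|\lambda/\lambda_0-1|\le\eta/4$. The constants depend only on $\eta$.*

**PROOF.** We may assume that $\lambda_0$ is large. Let $\sigma^2$ be the normal variance in question, and let $g_\sigma$ be the $N(0,\sigma^2)$ density. Define $\Gamma(m,z)$ as the coefficient of $u^m$ in

$$H(u,z)=\begin{cases}e^{\lambda(u-1)}g_\sigma(z-\lambda u)&\text{in case (a)},\\[2pt] g_\sigma(z-\lambda)\,e^{z(u-1)-\sigma^2(u-1)^2/2}&\text{in case (b)}.\end{cases}$$

In both cases $H(1,z)=g_\sigma(z-\lambda)$ and $\int H(u,z)\,dz=e^{\lambda(u-1)}$. So $\Gamma$ is a signed joint law with marginals $\mathrm{Poisson}(\lambda)$ and $N(\lambda,\sigma^2)$. Its absolute integrability follows from (5.7) below.

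Let $\mathrm{He}_m$ be the Hermite polynomials, with $e^{xu-u^2/2}=\sum_m\mathrm{He}_m(x)u^m/m!$. Dividing $\Gamma$ by the marginal of the input gives, in the two cases,

$$S(z\mid m)=g_\sigma(z)\,\sigma^{-m}\,\mathrm{He}_m(\sigma+z/\sigma),\qquad
S(m\mid z)=e^{-z-\sigma^2/2}\,\frac{\sigma^m}{m!}\,\mathrm{He}_m(\sigma+z/\sigma).$$

These signed kernels have mass one, are free of $\lambda$, and convert exactly. Replacing $S$ by its normalized positive part causes an error of at most the mass of the negative part of $\Gamma$. It remains to bound that mass.

The zeros of $\mathrm{He}_m$ are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$. Hence $\mathrm{He}_m(x)>0$ for $x>2\sqrt m$. The ratio $\sigma^2/\lambda$ lies in $[1/3,2]$ and differs from 1 by at least $\eta/2$. By the strict arithmetic-geometric mean inequality, there is $\eta_1\in(0,\eta/2)$, depending only on $\eta$, such that

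$$\Gamma(m,z)>0\quad\text{if }m\le(1+\eta_1)\lambda\text{ and }z\ge(1-\eta_1)\lambda .$$

For $u=1+x+iy$, direct calculation gives

$$|H(u,z)|=g_\sigma(z-\lambda-\lambda_2x)\exp(\lambda x+\lambda_1y^2/2),$$

where $(\lambda_1,\lambda_2)$ is $(\lambda^2/\sigma^2,\lambda)$ in case (a) and $(\sigma^2,\sigma^2)$ in case (b). In both cases $\lambda_1\le(1-\eta/2)\lambda$ and $\lambda_2\le\lambda$. Cauchy's formula on $|u|=\rho$, with $\sin^2t\le2(1-\cos t)$, yields

$$|\Gamma(m,z)|\le\frac{e^{\lambda(\rho-1)}}{2\pi\rho^m}\int_{-\pi}^{\pi}e^{-\rho(\lambda-\rho\lambda_1)(1-\cos t)}\,g_\sigma\bigl(z-\lambda-\lambda_2(\rho\cos t-1)\bigr)\,dt. \tag{5.7}$$

With $\rho=1+\eta_1$, the region $m>(1+\eta_1)\lambda$ has $|\Gamma|$-mass at most $C\exp\{-\lambda(\rho\log\rho-\rho+1)\}$.

For each of the remaining $O(\lambda)$ values of $m$, take $\rho=1$ and integrate over $z<(1-\eta_1)\lambda$. If $1-\cos t\ge\eta_1/2$, the exponential factor in the integrand is at most $e^{-c\lambda}$. Otherwise the normal probability is at most $e^{-c\lambda}$. The lemma follows. $\square$

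Given $P_0\in\mathcal P$, write $p_0=p_{P_0}$ and $v_P=p_P/p_0-1$. For an admissible family, $v_P\in L_2(p_0)$ by (5.4).

**LEMMA 5.4.** *Let $\{p_P\}$ be admissible, and fix $\nu>0$ and $0<\eta<1/2$. For each $P_0$ and each real $n\ge1$, there is a finite-rank orthogonal projection $\Pi$ in $L_2(p_0)$ with the following properties. They hold as $n\to\infty$, uniformly over $P,P_0$ with $\|p_P-p_0\|_1\le n^{-\nu}$.*

*(i) $n\|v_P-\Pi v_P\|^2_{L_2(p_0)}\to0$.*

*(ii) A Poisson process of intensity $np_P$ can be converted, with error $o(1)$, into a normal vector in the range of $\Pi$ with mean $\Pi v_P$ and covariance $(1+\eta)I/n$.*

*(iii) Such a vector with covariance $(1-\eta)I/n$ can be converted into that Poisson process, with error $o(1)$.*

*The kernels depend on $P_0$ but not on $P$.*

**PROOF.** Write $v=v_P$, $d=\min(\alpha\nu,1/2)$ and $\zeta=d/20$. By (5.3) to (5.5), on block $j$,

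$$\|v\|_{(s)}\le Cm_j^{-4\zeta}n^{-d}.$$

Call the block *large* if $m_j\ge n^{d/2-1}$, and divide it into $D_j=\lceil n^{1-d/2}m_j\rceil$ equal cells. Let $\Pi$ be the projection onto the functions that are constant on these cells and vanish on the other blocks.

There are $O(n)$ cells. Each has $\lambda_0:=n\int_{\rm cell}p_0\ge cn^{d/2-\zeta}$. On the large blocks, $|v|\le Cn^{4\zeta-d}\to0$. Since $D_j^{-2s}\le D_j^{-1}$,

$$n\|v-\Pi v\|_{L_2(p_0)}^2\le Cn^{1-2d}\Bigl(\sum_{\rm large}\frac{m_j^{1-9\zeta}}{D_j}+\sum_{\rm other}m_j^{1-9\zeta}\Bigr)\le Cn^{-3d/2+10\zeta}\sum_jm_j^\zeta .$$

This proves (i).

The total variation distance between two Poisson processes is at most the $L_2$-distance between the square roots of their intensities. Since $1+\Pi v\ge1/2$ for large $n$, (i) allows us to replace the intensity $np_0(1+v)$ by $np_0(1+\Pi v)$.

For the new intensity, the cell counts are sufficient. They are independent Poisson variables with means $\lambda_0(1+\bar v)$, where $\bar v$ is the value of $\Pi v$ on the cell. On the normal side, let $Z$ have mean $\Pi v$ and covariance $(1\pm\eta)I/n$. The values of $\lambda_0(1+Z)$ on the cells are independent, with means $\lambda_0(1+\bar v)$ and variances $(1\pm\eta)\lambda_0$. Apply Lemma 5.3 in each cell. The total error is $O(n\exp(-cn^{d/2-\zeta}))$. $\square$

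**LEMMA 5.5.** *Let $\{p_P\}$ and $\{q_P\}$ be admissible, and let $N\ge cn$. Write $q_0=q_{P_0}$ and $w_P=q_P/q_0-1$. Suppose that, for some $\alpha',\eta>0$:*

*(i) $\|q_P-q_Q\|_1\le C\|p_P-p_Q\|_1^{\alpha'}$ for all $P,Q$;*

*(ii) for all large $n$ and all $P_0$, there is a linear map $T:L_2(p_0)\to L_2(q_0)$ with $\|T\|^2\le(1-\eta)N/n$, and $\sup_{P,P_0}n\|w_P-Tv_P\|^2_{L_2(q_0)}\to0$.*

*Then $N$ observations from $p_P$ can be converted into $n$ observations from $q_P$, with error tending to zero uniformly in $P$.*

*In particular, suppose that $p_P$ and $q_P$ are linear in $P$, and put $\chi_p^2(h;P)=\int p_h^2/p_P$. The conclusion holds if $\limsup n/N<\kappa<\infty$ and*

$$\kappa\,\chi_q^2(h;P)\le\chi_p^2(h;P)\quad\text{for all }P\in\mathcal P\text{ and all }h\text{ on }J\text{ of mass zero}. \tag{5.8}$$

**PROOF.** Use $N_0=\lceil N^{1/2}\rceil$ observations to form a histogram $\hat p$ with $D=\lceil N^{1/6}\rceil$ cells in each block. By (5.3) and (5.4),

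$$E\|\hat p-p_P\|_1\le C\bigl(D^{-s}+(D/N_0)^{1/2}\bigr)\le CN^{-1/12}.$$

From a countable $L_1$-dense subfamily, take the first $p_0$ whose distance to $\hat p$ is within $1/N$ of the infimum. Then $\|p_P-p_0\|_1\le N^{-1/13}$ with probability tending to one, uniformly in $P$. We condition on such a pilot. By (i), Lemma 5.4 applies to both families.

Choose $\eta'\in(0,1/2)$ with $(1-\eta)(1+\eta')^2\le(1-\eta')^2$. Put $N'=(1-\eta')N$ and $n'=(1+\eta')n$, and let $\Pi$ and $\Pi'$ be the projections for the two families at these sizes. Except with probability $o(1)$, the unused observations supply a Poisson process of intensity $N'p_P$. Convert it into a normal vector $Z$ with mean $\Pi v_P$ and covariance $(1+\eta')I/N'$.

The covariance of $\Pi'TZ$ is known and is at most $(1-\eta')I/n'$. Add independent normal noise to obtain exactly this covariance. The mean differs from $\Pi'w_P$ by at most

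$$\|T\|\,\|v_P-\Pi v_P\|+\|w_P-Tv_P\|=o(n^{-1/2}),$$

which changes the law by $o(1)$ in total variation. Lemma 5.4(iii) now gives a Poisson process of intensity $n'q_P$. With probability tending to one it has at least $n$ points, and we select $n$ of them at random.

Now assume (5.8). The map $p_h/p_0\mapsto q_h/q_0$ is well defined and has squared norm at most $1/\kappa$. Extend it by continuity, and by zero on the orthogonal complement. This gives (ii) with no remainder. With $M=(P+Q)/2$,

$$\|q_P-q_Q\|_1^2\le\chi_q^2(P-Q;M)\le\kappa^{-1}\chi_p^2(P-Q;M)\le2\kappa^{-1}\|p_P-p_Q\|_1,$$

which gives (i). $\square$

**PROOF OF THEOREM 1.** In case (a), choose $\gamma>1$ with $\gamma\ge\beta$ and $\phi_G=O(|t|^{-\gamma})$. If $\gamma>\beta$, add independent $L_{\gamma-\beta}$ noise to the source observations. We may thus assume that $F$ has order $\gamma$, and we take $\omega=(1+t^2)^{-\gamma/2}$. In case (b), take $\omega=\exp(-|t|^{r_1})$, where $r_1<1$ lies strictly between the two orders. In either case $|\phi_G|\le C\omega\le C'|\phi_F|$, and $F$ satisfies (R2).

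Reduce each source observation modulo $\ell=2A+4$. With probability $1/2$, replace it by a uniform point of the circle. Call the resulting density $p_P$. Its Fourier coefficient at $t_l=2\pi l/\ell$, $l\ne0$, is a fixed multiple of $\hat P(t_l)\phi_F(t_l)$. So these densities are uniformly bounded above and below, and bounded in $\|\cdot\|_{(s')}$ for some $s'>1/2$. By (5.3), they form an admissible family with one block. For $h$ on $J$ of mass zero, Parseval's identity gives

$$\chi_p^2(h;P)\ge c\sum_l|\hat h(t_l)|^2\omega(t_l)^2 .$$

Expanding $\xi(x)e^{itx}$ in a Fourier series gives $\hat h(t)=\ell^{-1}\sum_l\hat\xi(t-t_l)\hat h(t_l)$. By (5.1),

$$\omega(t)|\hat h(t)|\le C\sum_l\exp\bigl(C|t-t_l|^r-c|t-t_l|^{r'}\bigr)\,\omega(t_l)|\hat h(t_l)|,$$

where $r<r'$ are the exponents attached to $\omega$. The Cauchy–Schwarz inequality and integration yield

$$\chi_p^2(h;P)\ge c|h|_\omega^2. \tag{5.9}$$

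By Lemma 5.2, the family $\{P*b\}$ is admissible and $\chi_G^2(h;P)\le C|h|_\omega^2$. Hence (5.8) holds with a positive constant, and Lemma 5.5 applies. $\square$

**PROOF OF THEOREM 2.** By Lemmas 5.2 and 5.5, it is enough to verify (5.8) with $\kappa=\kappa(F,G)$. A measure $h$ on $J$ of mass zero is a multiple of $Q'-Q''$ with $Q',Q''\in\mathcal P$. For $0<x<1$, apply (2.1) to $P_x=(1-x)P+xQ''$ and $(1-x)P+xQ'$. This gives

$$\kappa\chi_G^2(h;P_x)\le\chi_F^2(h;P_x)\le(1-x)^{-1}\chi_F^2(h;P).$$

Let $x\to0$ and use Fatou's lemma. $\square$

**PROOF OF THEOREM 3.** (a) Form the circular family $p_P$ from $F$, without added noise, as in the proof of Theorem 1. Then (5.9) holds with $|h|_\beta$. Let $q_P=P*b$.

Choose a smooth function $\psi$ supported in $[-1,1]$ with $|1-\hat\psi(t)|\le C\min(1,|t|^{\gamma+1})$. For $U\ge1$, put $\psi_U(x)=U\psi(Ux)$. For $h$ on $J$ of mass zero, define

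$$T(p_h/p_0)=(h*\psi_U*b)/q_0 .$$

By Lemma 5.2(ii), the rapid decay of $\hat\psi$, and (5.9),

$$\chi_G^2(h*\psi_U;P_0)\le C|h*\psi_U|_\gamma^2\le CU^{2(\beta-\gamma)}|h|_\beta^2\le C_1U^{2(\beta-\gamma)}\chi_p^2(h;P_0).$$

Choose $U$ so that $C_1U^{2(\beta-\gamma)}=N/(2n)$, and extend $T$ as before. The hypothesis on $N$ says exactly that $U/U_n\to\infty$. For $h=P-P_0$ we have $|\hat h|\le2$, so

$$n\|w_P-Tv_P\|^2\le Cn|h-h*\psi_U|_\gamma^2\le CnU^{1-2\gamma}\to0 .$$

This is condition (ii) of Lemma 5.5. For $h=P-Q$ and any $V\ge1$, applying (5.9) at $(P+Q)/2$ gives

$$\|q_P-q_Q\|_1^2\le C|h|_\gamma^2\le CV^{2\beta}|h|_\beta^2+CV^{1-2\gamma}\le CV^{2\beta}\|p_P-p_Q\|_1+CV^{1-2\gamma}.$$

Optimizing over $V$ gives condition (i).

(b) and (c). Let $\hat\phi_N$ be the empirical characteristic function. Choose $P_0$ from a countable weakly dense subset of $\mathcal P$ so as to minimize, within $1/N$,

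$$\int|\hat\phi_N-\hat P_0\phi_F|^2(1+t^2)^{-1}dt .$$

At the true $P$, this integral has expectation at most $\pi/N$. Hence, with probability tending to one uniformly in $P$, the measure $h=P-P_0$ satisfies

$$\int|\hat h\phi_F|^2(1+t^2)^{-1}dt\le N^{-1/2}.$$

In case (b), it follows that $\int_{-V}^V|\hat h|^2\le N^{-1/4}$ for $V=c(\log N)^{1/r}$.

In case (c), $|\phi_F|\ge1/2$ on some interval $[-t_0,t_0]$. Since $\hat h$ has Lipschitz constant $2A$, we get $|\hat h|\le N^{-1/7}$ there for large $N$. Lemma 5.1 applies, with $K$ of exact order $\log N/\log\log N$. For $|t|\le V:=K/(e^2A)$, Taylor's formula gives

$$|\hat h(t)|\le N^{-1/21}e^V+2e^{-K}\le3e^{-K}.$$

In both cases $|h|_\gamma^2\le CV^{1-2\gamma}$, and the hypothesis gives $V/U_n\to\infty$. Output $n$ independent draws from $P_0*G$. By Lemma 5.2(ii), the squared total variation error is at most $n\chi_G^2(h;P_0)\le CnV^{1-2\gamma}\to0$. $\square$

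For the lower bounds, write $d_G=\mathrm{TV}((P*G)^{\otimes n},(Q*G)^{\otimes n})$, and define $d_F$ in the same way with $N$ observations. Markov kernels contract total variation. This fact and the usual Hellinger bound give

$$2\mathcal D_n\ge d_G-d_F,\qquad d_F^2\le N\chi_F^2(Q-P;P). \tag{5.10}$$

We also use the following classical limit.

**LEMMA 5.6.** *Let $R_n$ and $(1+u_n)R_n$ be probability measures. Suppose that $n\int u_n^2\,dR_n\to\sigma^2<\infty$, and that $n\int_{|u_n|>x}u_n^2\,dR_n\to0$ for every $x>0$. Then the total variation distance between their $n$-fold products tends to $2\Phi(\sigma/2)-1$.*

**PROOF.** Under $R_n^{\otimes n}$, the Lindeberg condition gives $\sum u_n(Y_i)\Rightarrow N(0,\sigma^2)$. It also gives $\sum u_n(Y_i)^2\to\sigma^2$ and $\max|u_n(Y_i)|\to0$ in probability. The log likelihood ratio $\mathcal L_n$ therefore converges in law to $N(-\sigma^2/2,\sigma^2)$. The distance equals $E(1-e^{\mathcal L_n})_+$, which has the stated limit. $\square$

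**PROOF OF THEOREM 4.** For $P=(\delta_0+\delta_A)/2$ and $Q=\delta_0$, the numerator in (2.1) is at most 1. Hence $\kappa<\infty$.

Suppose that $n/N\ge\kappa'>\kappa$ along a subsequence. Increasing $N$ cannot increase $\mathcal D_n$, so we may take $N=\lceil n/\kappa'\rceil$. Choose $P\ne Q$ whose $\chi^2$-distances $I_F$ and $I_G$ satisfy $I_F<\kappa'I_G$. Apply Lemma 5.6 to the pair $P$ and $P+n^{-1/2}(Q-P)$ in both experiments. The Lindeberg condition holds because $I_F$ and $I_G$ are finite. We obtain

$$d_G-d_F\to2\Phi\bigl(\sqrt{I_G}/2\bigr)-2\Phi\bigl(\sqrt{I_F/\kappa'}/2\bigr)>0 .$$

By (5.10), $\mathcal D_n$ does not tend to zero. $\square$

**PROOF OF THEOREM 5.** The density $b$ is bounded and $G$ has order $\gamma$. Parseval's identity and Lemma 5.2(ii) therefore give

$$c|h|_\gamma^2\le\chi_G^2(h;P)\le C|h|_\gamma^2 .$$

Together with Lemmas 5.2(iii) and 5.6, applied along subsequences, this yields

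$$\liminf d_G\ge c\min\bigl(1,\ \liminf\sqrt n\,|Q_n-P_n|_\gamma\bigr) \tag{5.11}$$

for any pairs with $|Q_n-P_n|_\gamma^2=O(1/n)$. In each part we suppose that the stated ratio is bounded along a subsequence, and we work along that subsequence. The constant $B\ge1$ is chosen last.

(a) Take a smooth $\psi$ supported in $J$, with $\int|\psi|=2$ and $\hat\psi(t)=O(|t|^{\beta+1})$ at zero. Put $U=BU_n$. Let $Q_n$ and $P_n$ be the positive and negative parts of $h(dx)=U\psi(Ux)\,dx$. A change of variables shows that $|h|_\gamma^2$ is of exact order $U^{1-2\gamma}$, and that $|h|_\beta^2\le CU^{1-2\beta}$. By (5.10), (5.11) and Lemma 5.2(ii),

$$2\liminf\mathcal D_n\ge cB^{1/2-\gamma}-CB^{1/2-\beta},$$

with $c,C$ independent of $B$. The right side is positive for large $B$, a contradiction.

(b) Put $K=\lceil BU_n\rceil$. Take a smooth $\psi$ supported in $(-1,1)$ with $0\le\psi\le1=\psi(0)$, and let $g(x)=\psi(8Kx/A)$.

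The uniform distance on $J$ from $g$ to the polynomials of degree at most $K$ is at least $1/4$. Indeed, a closer polynomial would be bounded by $5/4$. By Bernstein's inequality, its derivative on $[-A/2,A/2]$ would be at most $2K/A$ in modulus. It could not then fall by $1/2$ between $0$ and $A/(8K)$.

The Hahn–Banach theorem gives a signed measure $h_0$ on $J$ that annihilates these polynomials and satisfies $\|h_0\|=1$ and $\int g\,dh_0\ge1/4$. Parseval's identity gives $1/4\le CK^{\gamma-1/2}|h_0|_\gamma$. Multiplying $h_0$ by a number in $(0,1]$, we obtain $h$ with $n|h|_\gamma^2$ equal to a positive constant depending on $B$. Since $h$ has mass zero and $\|h\|\le1$, it equals $Q_n-P_n$ for some $P_n,Q_n\in\mathcal P$. By (5.11), $\liminf d_G>0$.

The vanishing moments give $|\hat h(t)|\le\min\{1,(eA|t|/K)^K\}$. If $r\le1$, split $\int|\hat h\phi_F|^2$ at $|t|=K/(e^2A)$. If $r>1$, split it at $|t|=K^x$, where $1/r<x<1$. For large $K$, this gives

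$$\|h*a\|_2\le\exp(-c\Lambda_r(K)).$$

For $R>A$, we have $\|h*a\|_1\le(2R)^{1/2}\|h*a\|_2+\Pr(|\varepsilon|>R-A)$. Take $R=\exp(c\Lambda_r(K))$ and use the moment condition. Then

$$d_F\le N\|h*a\|_1\le\exp\{C\Lambda_r(U_n)-c'\Lambda_r(BU_n)\},$$

with $C,c'$ independent of $B$. This tends to zero for large $B$. By (5.10), $\mathcal D_n$ cannot tend to zero. $\square$

**PROOF OF THEOREM 6.** (a) The function $2\phi_G(t)=(1-it)^{-\gamma}+(1+t^2)^{-1}$ has positive real part and modulus of order $|t|^{-\gamma}$. So $G$ is ordinary smooth of order $\gamma$.

Put $x=1/n$ and $w=x^{1-\gamma}/2$, and let $V_x$ be the uniform law on $[0,x/2]$. Take

$$P=\delta_x,\qquad Q=(1-w)\delta_x+wV_x .$$

The interval $(0,x)$ has probability $(1/4+o(1))x$ under $P*G$. Under $Q*G$, the double exponential component again contributes $(1/4+o(1))x$, and the gamma component adds at least $cwx^\gamma=cx/2$. The event that no observation falls in $(0,x)$ shows that $\liminf d_G>0$.

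For the source, $\chi_F^2(Q-P;P)=w^2I$, where

$$I=\int\frac{\{(V_x*a)(y)-a(y-x)\}^2}{a(y-x)}\,dy .$$

We use the standard expansions of the Bessel function. Near zero, $a(y)$ is of exact order $|y|^{\beta-1}$ if $\beta<1$, and $a(y)=\pi^{-1}\log(1/|y|)+O(1)$ if $\beta=1$. In both cases $|a'(y)|\le C|y|^{\beta-2}$ for $|y|\le2$, and $|a'|\le Ca$ for $|y|\ge1/2$. Thus the region $|y|>1$ contributes $O(x^2)$ to $I$. On $2x<|y|\le1$, the numerator is at most $Cx^2|y|^{2\beta-4}$.

Let $\beta<1$. The region $2x<|y|\le1$ contributes $O(x^\beta)$. On $|y|\le2x$ we have $V_x*a\le Cx^{\beta-1}\le Ca(y-x)$, so this region also contributes $O(x^\beta)$. Hence $\chi_F^2(Q-P;P)\le Cn^{-(2+\beta-2\gamma)}$.

Let $\beta=\gamma=1$. On $|y|\le2x$, the numerator is at most $C\{1+\log^2(|y-x|/x)\}$ and the denominator is at least $c\log(1/x)$. The region $2x<|y|\le1$ contributes at most $C\int_{2x}^1x^2y^{-2}/\log(e/y)\,dy$. Hence $I\le Cx/\log(1/x)$.

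In either case $d_F\to0$ under the stated condition on $N$, and (5.10) completes the proof.

(b) By Theorem 4, it suffices to show that $\kappa(F,G)=0$. Suppose that $\kappa>0$. Both laws are regular, so (5.8) holds by the proof of Theorem 2. For $h$ on $J$ of mass zero,

$$\mu_1(h)^2=\Bigl(\int y\,(h*b)(y)\,dy\Bigr)^2\le\chi_G^2(h;\delta_0)\le\kappa^{-1}\chi_F^2(h;\delta_0).$$

The Riesz representation theorem gives $g\in L_2(a)$ with $\int g\,(h*a)=\mu_1(h)$ for all such $h$. Put $u(x)=\int g(y)a(y-x)\,dy$. Taking $h=\delta_x-\delta_0$ shows that $u(x)=u(0)+x$ on $J$. The function $u$ is a Poisson integral evaluated at height one, so it is real analytic. The identity therefore holds on the whole line.

On the other hand, $\int a(y-x)^2/a(y)\,dy=1+x^2/2$. For every bounded function $g_0$, it follows that

$$|u(x)|\le\|g_0\|_\infty+\|g-g_0\|_{L_2(a)}(1+x^2/2)^{1/2}.$$

Bounded functions are dense in $L_2(a)$, so $u(x)=o(|x|)$ as $|x|\to\infty$. This is a contradiction.

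(c) Put $x=n^{-1/\gamma}$, $P=\delta_x$ and $Q=(\delta_0+\delta_{2x})/2$. The event $\{Y<x\}$ has probability zero under $P*G$, and probability at least $c/n$ under $Q*G$. Hence $\liminf d_G>0$. By Lemma 5.2(ii),

$$\chi_F^2(Q-P;P)\le C\int(1-\cos xt)^2(1+t^2)^{-2}dt\le Cx^3 .$$

So $d_F\to0$ when $N=o(n^{3/\gamma})$, and (5.10) completes the proof. $\square$

## References

BELOMESTNY, D. and GOLDENSHLUGER, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. *Ann. Statist.* **49** 615–649.

BLACKWELL, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* **24** 265–272.

BROWN, L. D., CARTER, A. V., LOW, M. G. and ZHANG, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* **32** 2074–2097.

BUTUCEA, C. and TSYBAKOV, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I. *Theory Probab. Appl.* **52** 24–39.

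CARROLL, R. J. and HALL, P. (1988). Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* **83** 1184–1186.

CARTER, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30** 708–730.

DATTNER, I., GOLDENSHLUGER, A. and JUDITSKY, A. (2011). On deconvolution of distribution functions. *Ann. Statist.* **39** 2477–2501.

FAN, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** 1257–1272.

HANSEN, O. H. and TORGERSEN, E. N. (1974). Comparison of linear normal experiments. *Ann. Statist.* **2** 367–373.

LE CAM, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* **35** 1419–1455.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

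LOU, M., BRESLER, G. and PANANJADY, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

LOUNICI, K. and NICKL, R. (2011). Global uniform risk bounds for wavelet deconvolution estimators. *Ann. Statist.* **39** 201–231.

MAKUR, A. and POLYANSKIY, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* **64** 5704–5725.

MEISTER, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.* **16** 63–76.

MU, X., POMATTO, L., STRACK, P. and TAMUZ, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* **89** 475–506.

NUSSBAUM, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* **24** 2399–2430.

SCRICCIOLO, C. (2026). Adaptive minimax multivariate $L^1$-deconvolution: Harmonic-mean rates under noise filtering, and a 1-Wasserstein equivalence. arXiv:2610.11760.

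TORGERSEN, E. (1991). *Comparison of Statistical Experiments.* Cambridge Univ. Press.
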